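\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newenvironment{proof}{\noindent{\sl Proof.\ \ }}{\hfill$\Box$\par\medskip}

\newcommand{\tup}[1]{\langle #1\rangle}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\strips}{\textsf{STRIPS}}
\newcommand{\plansat}{\textsf{PLANSAT}}
\newcommand{\pspace}{\ensuremath{\mathrm{PSPACE}}}
\newcommand{\ppoly}{\ensuremath{\mathrm{P/poly}}}
\newcommand{\nucpspace}{\ensuremath{{\parallel\!\leadsto}\mathrm{PSPACE}}}

\title{A Short Proof of the Hardness of\\ Case-Based Planning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
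Liberatore proved that, unless the polynomial hierarchy collapses, a case or a
library of cases of polynomial size cannot in general make plan existence
polynomial for all propositional \strips\ domains that share its conditions and
operators. We give a direct proof with the same conclusion as his,
$\pspace=\Sigma^p_2=\Pi^p_2$. The states from which the planner reports failure
form an invariant, so the case or library is itself a certificate of
unsolvability. The only fact used is that plan existence is \pspace-hard. The
proof needs no further reduction, no compilability classes, and no appeal to the
Karp--Lipton theorem.
\end{abstract}

\section{Introduction}

A case-based planner keeps a record of the problems it has solved and consults
it when a new one arrives. The record may hold plans, search traces,
explanations of failures, or anything else of reasonable size. Liberatore
\cite{libe-cbp} treats it as a {\em hint}: it may shorten the computation, but
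has no bearing on what the right answer is. The task of the planner is then:

\begin{description}
\item[{\sc Instance:}] a \strips\ domain $D$;
\item[{\sc Hint:}] data of polynomial size, prepared with knowledge of the
conditions and operators of $D$, but not of its initial state;
\item[{\sc Question:}] does $D$ have a plan?
\end{description}

His main result is that no such hints make the task polynomial, unless the
polynomial hierarchy collapses. It is stated once for a single case with
arbitrary annotations and once for a library
\cite[Theorems 4 and 5]{libe-cbp}, and its proof shows that the collapse extends
to \pspace. That proof starts from the hardness of planning with two
preconditions and two postconditions per operator. It collects all such
operators in one domain, each with a switch that is set by the initial state.
It then applies three general results in turn: the method of representative
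equivalence \cite{libe-01}, the relation between compilability classes and
nonuniform classes \cite{cdls}, and the Karp--Lipton theorem \cite{karp-lipton}.
The other proofs of results of this kind that we know have the same two stages:
hard instances are encoded in the initial states of a fixed domain, and a
collapse theorem for nonuniform classes is invoked.

We replace both stages with one observation. Give the planner a correct hint and
consider the states from which it reports that there is no plan. None of them
satisfies the goal, and no operator leads out of them. These two properties can
be tested one state at a time. If they hold and the initial state is in the set,
then there is no plan, whether or not the hint can be trusted. Unsolvability
therefore takes the form ``there is a hint such that every state passes the
test'', and a \pspace-hard problem falls into the second level of the hierarchy.

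Invariants as certificates of unsolvability are well known \cite{erh}, and the
idea of guessing advice and checking it locally goes back to Karp and Lipton
\cite{karp-lipton}. Our contribution is to apply them to the hint itself.
Earlier work is discussed further in the last section.

\section{Preliminaries}

We keep the notation of \cite{libe-cbp}. A propositional \strips\ {\em domain}
$D=\tup{\cP,\cO,\cI,\cG}$ consists of a finite set $\cP$ of conditions, a set
$\cO$ of operators, an initial state $\cI$, and a goal $\cG=\tup{\cM,\cN}$.
{\em States} are subsets of $\cP$, and $S$ is a {\em goal state} if
$\cM\subseteq S$ and $\cN\cap S=\emptyset$. An operator
$\tup{\phi,\eta,\alpha,\beta}$ is executable in $S$ if $\phi\subseteq S$ and
$\eta\cap S=\emptyset$; it then leads to the {\em successor}
$(S\setminus\beta)\cup\alpha$. A {\em plan} is a possibly empty sequence of
operators, each executable in its turn, that leads from $\cI$ to a goal state.
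\plansat\ is the set of domains that have a plan.

We write $D[S]$ for $D$ with its initial state replaced by $S$. The components
of a domain are listed explicitly, so the size of $D[S]$ is polynomial in the
size $\|D\|$ of $D$.

\begin{definition}
\label{def-hints}
\plansat\ is {\em polynomial with hints} if there are a polynomial-time
algorithm $B$ and a polynomial $p$ with the following property. For every domain
$D$ there is a string $H$ of length at most $p(\|D\|)$ such that, for all states
$S$,
\[
B \mbox{ accepts } \tup{H,D[S]}
\quad\Longleftrightarrow\quad
D[S] \mbox{ has a plan.}
\]
Such a string is a {\em correct hint} for $D$.
\end{definition}

Correct hints need not be computable, and the answers of $B$ on other strings
are arbitrary. An algorithm that is fast only on correct hints also qualifies,
since it can be stopped when its time bound expires.

A problem is in $\Sigma^p_2$ if its positive instances $x$ are those satisfying
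$\exists y\,\forall z\,R(x,y,z)$, where $y$ and $z$ have polynomial length and
$R$ is decidable in polynomial time. The complements of these problems form
$\Pi^p_2$. The whole polynomial hierarchy is contained in \pspace, which is
closed under complement.

\section{Results}

Bylander \cite{bylander} proved that \plansat\ is \pspace-complete under
polynomial-time many-one reductions. The main theorem uses nothing else.

\begin{theorem}
\label{main}
If \plansat\ is polynomial with hints, then $\pspace=\Sigma^p_2=\Pi^p_2$.
\end{theorem}

\begin{proof}
Let $B$ and $p$ be as in Definition~\ref{def-hints}. Given a domain $D$ and any
string $H$, call a state $S$ {\em rejected} if $B$ rejects $\tup{H,D[S]}$. We
claim that $D$ has no plan if and only if there is an $H$ of length at most
$p(\|D\|)$ such that:
\begin{itemize}
\item[(a)] the initial state is rejected;
\item[(b)] for every state $S$, if $S$ is rejected then $S$ is not a goal state
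and all successors of $S$ are rejected.
\end{itemize}

If some $H$ satisfies (a) and (b), then by induction every reachable state is
rejected, and so is not a goal state. Hence $D$ has no plan.

If $D$ has no plan, let $H$ be a correct hint. The rejected states are then
exactly those from which no goal state is reachable, and these satisfy (a) and
(b).

For given $H$ and $S$, both tests take polynomial time: they need at most
$|\cO|+2$ runs of $B$. The claim thus puts the complement of \plansat\ in
$\Sigma^p_2$. That complement is \pspace-hard, so $\pspace=\Sigma^p_2$, and
complementing gives $\pspace=\Pi^p_2$.
\end{proof}

It matters that the negative answers are the ones being checked. The dual test,
that every accepted state is a goal state or has an accepted successor, is
passed by a hint that accepts a cycle from which the goal is unreachable.

Cases and libraries are particular hints, so Theorems 4 and 5 of
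\cite{libe-cbp} are instances of Theorem~\ref{main}.

\begin{corollary}
\label{cases}
Suppose that a polynomial-time algorithm does either of the following.
\begin{enumerate}
\item For every domain $D_o$, given $\tup{D_o,A_o}$ for a suitable
polynomial-size data structure $A_o$ depending only on $D_o$, it decides plan
existence for all domains with the conditions and operators of $D_o$.
\item For all $\cP$ and $\cO$, given a suitable polynomial-size library of cases
over $\cP$ and $\cO$, it decides plan existence for all domains with these
conditions and operators.
\end{enumerate}
Then $\pspace=\Sigma^p_2=\Pi^p_2$, and the polynomial hierarchy collapses to its
second level.
\end{corollary}

\begin{proof}
Given $D$, let $D_o$ be $D$ with the empty goal. Then $\tup{D_o,A_o}$ in the
first case, and the library in the second, is a correct hint for $D$.
\end{proof}

The empty goal makes $D_o$ solvable, so the corollary stands if only solved
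domains may be stored.

This completes the proof of the main result. To show that no difficulty is
concealed in the one citation, we recall Bylander's proof of hardness.

\begin{lemma}[Bylander]
\label{machine}
For every language $L\in\pspace$ there is a polynomial-time map $w\mapsto D_w$
such that $w\in L$ if and only if $D_w$ has a plan. The conditions, operators
and goal of $D_w$ depend only on $|w|$.
\end{lemma}

\begin{proof}
Take a one-tape machine for $L$ whose set $Q$ of control states and tape
alphabet $\Gamma$ are disjoint. We may assume that it stays in cells
$1,\ldots,s$, where $s>|w|$ is a polynomial in $|w|$, and that it accepts by
entering a non-initial control state $q_f$ on cell~$1$. Let
$\cP=(Q\cup\Gamma)\times\{1,\ldots,s\}$. Identify the configuration having
control state $q$, head position $i$ and tape $a_1\cdots a_s$ with the state
$\{(q,i),(a_1,1),\ldots,(a_s,s)\}$. For each transition $(q,a)\to(q',a',d)$ and
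each $i$ such that $i,i+d\in\{1,\ldots,s\}$, include the operator
$\tup{X,\emptyset,Y,X\setminus Y}$, which replaces
\[
X=\{(q,i),(a,i)\} \quad\mbox{with}\quad Y=\{(q',i+d),(a',i)\}.
\]
On configurations, executing an operator is the same as making a move of the
machine. Take the initial configuration on $w$ as the initial state, and
$\tup{\{(q_f,1)\},\emptyset}$ as the goal.
\end{proof}

Theorem~\ref{main} does not use the second sentence of the lemma. With the
construction at hand, however, the remaining negative statements of
\cite{libe-cbp} take a few lines each, and we record them for completeness. They
are an intermediate step in the proof of its Theorem~4, its Lemma~3, and its
Theorems~1 and~2.

The second of these needs the definitions of Cadoli et al.\ \cite{cdls}. A
function $f(x,m)$ is {\em poly-size} if its length is bounded by a polynomial in
$|x|+m$. A set $A$ of pairs is in \nucpspace\ if, for some poly-size $f$ and
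some $L\in\pspace$, we have $\tup{x,y}\in A$ exactly when the string
$f(x,|y|)\#y$ is in $L$. It {\em reduces} to $A'$ if, for some poly-size
$f_1,f_2$ and polynomial-time $g$, we have $\tup{x,y}\in A$ exactly when
$\tup{f_1(x,|y|),\,g(f_2(x,|y|),y)}\in A'$.

\begin{corollary}
\label{others}
\mbox{}
\begin{enumerate}
\item \plansat\ is polynomial with hints if and only if $\pspace\subseteq\ppoly$.
\item The set of pairs $\tup{D_o,D}$ with the same conditions and operators such
that $D$ has a plan is \nucpspace-complete.
\item Plan existence for $D$, given a domain $D_o$ and a plan for $D_o$, is
\pspace-complete however that plan is chosen, even if $D$ and $D_o$ differ in
just one condition of the initial state.
\end{enumerate}
\end{corollary}

\begin{proof}
1. For $L\in\pspace$, a correct hint for $D_{0^n}$ is advice for deciding $L$ on
all inputs of length $n$. Conversely, if \plansat\ is in \ppoly, the list of
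advice strings for all lengths up to $\max_S\|D[S]\|$ is a correct hint for $D$.

2. Membership holds with $f(x,m)=x$. For hardness, let $A$ be given by $f$ and
$L$, apply Lemma~\ref{machine} to $L$, and set $f_1(x,m)=D_{f(x,m)\#0^m}$,
$f_2=f$ and $g(u,y)=D_{u\#y}$. The two resulting domains come from strings of
equal length, so they have the same conditions and operators. The second has a
plan exactly when $\tup{x,y}\in A$.

3. Membership holds because the case can be ignored. For hardness, we block the
operators as in \cite{libe-cbp}. Let $D$ be $D_w$ with $(q_f,1)$ added to the
negative preconditions of every operator. Plan existence is unaffected, since a
plan can stop at its first goal state. Let $D_o$ be $D$ with $(q_f,1)$ added to
the initial state. The empty sequence is a plan for $D_o$, and is the only one.
\end{proof}

\section{Conclusions}

A stored case that lets a planner decide plan existence quickly from every
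initial state is a short description of the set of dead ends. Such a description
certifies unsolvability in $\Sigma^p_2$, and this is enough to prove
Liberatore's theorem. The argument does not look inside the operators. It
applies to any formalism with \pspace-hard plan existence in which states have
polynomial size, any state may be initial, and successors and the goal test are
computable in polynomial time.

We finish with the relation to earlier proofs. Liberatore \cite{libe-mod} showed
that planning is hard for the compilability analogue of NP when only the initial
state varies. Nebel \cite{nebel} and B\"ackstr\"om and Jonsson
\cite{back-jons} obtained related limits on compilation and reformulation from
domains whose initial state selects a 3CNF formula. Jonsson and B\"ackstr\"om
\cite{jons-back} had earlier proved a result of this type for universal plans.
An encoding of satisfiability gives a shorter route to a collapse than that of
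\cite{libe-cbp}. It still requires a construction, a proof of its correctness,
and a collapse theorem for nonuniform classes, and it gives no conclusion about
\pspace.

The shortest proof of the full result that we can assemble from known parts
combines the forward direction of Corollary~\ref{others}(1) with the theorem of
Karp and Lipton \cite{karp-lipton} that $\pspace\subseteq\ppoly$ implies
$\pspace=\Sigma^p_2\cap\Pi^p_2$. That proof has to inspect Bylander's reduction,
and it leaves the collapse itself to a citation. The proof of
Theorem~\ref{main} does neither. Indeed, together with the backward direction of
Corollary~\ref{others}(1), it yields that theorem of Karp and Lipton.

The tools we use are not new. Conditions (a) and (b) say that the rejected
states form an inductive certificate in the sense of Eriksson, R\"oger and
Helmert \cite{erh}. In verification, the existence of a short inductive
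invariant is known to be a $\Sigma^p_2$ question; see Feldman et al.\
\cite{fiss}. The pattern of guessing a succinct object and verifying it
underlies \cite{karp-lipton}, and Liberatore
\cite[Section 3.1.2]{libe-succinct} applied it to succinct solutions of
\pspace-hard problems. What we have not seen before is the use of the planner's
own case or library as the certificate, which is the step that makes the
encoding and the nonuniform classes unnecessary.

\end{document}
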